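# Does the Option to Wait Help? Wrong Herds in All Equilibria with Non-myopic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** $N$ players hold private signals about a product that is equally likely to be good or bad. They are called in random order, and a called player may buy or wait for a later call. Bistritz, Heydaribeni and Anastasopoulos asked whether this option to wait prevents wrong herds, and analyzed a class of equilibria with binary signals. We treat general signals and all Nash equilibria. Let $N\to\infty$ and $N(1-\delta)\to0$, where $\delta<1$ is the discount factor. If good news is unbounded, every equilibrium is asymptotically first-best, even when bad news is bounded. If good news is bounded, no equilibrium is. For unbounded good news with a regular tail, we determine up to a factor $1+o(1)$ the probability that nobody ever buys a good product. The formula is the same for all equilibria, and for polynomial tails it grows with patience. When both tails are polynomial with exponent $\alpha$ and players are very patient, this probability is asymptotically the entire welfare loss. Relative to the classical one-shot model, the option to wait then reduces the loss by an unbounded factor if $\alpha<1$, and increases it by an unbounded factor if $\alpha>1$.

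## I. Introduction

A person who is unsure about a new product can watch others before buying it. Waiting protects her from a bad purchase, but it also keeps her own information out of the market. It is therefore unclear whether a population learns better when its members are free to wait.

The case in which each player acts once is well understood. Rational players can herd on the wrong action [1], [2]. Smith and Sørensen [3] showed that this happens when signals have bounded strength, and that learning is complete when they are unbounded in both directions. Even then learning can be slow [4]. Rosenberg and Vieille [5] characterized when the expected number of mistakes is finite. For symmetric polynomial tails with exponent $\alpha$, their condition is $\alpha<1$. Brandl, Huang and Jain [6] showed that disclosure policies and finite transfer budgets do not move this boundary.

Less is known when players can wait. Bistritz, Heydaribeni and Anastasopoulos [7] introduced the game studied here and characterized structured pure equilibria for binary signals. For a fixed discount factor and many players, they found that cascades occur early. For very patient players they constructed an equilibrium in which a cascade on a bad product is exponentially unlikely, although myopic play also remains an equilibrium. In models with simultaneous moves, Chamley and Gale [8] showed that investment can collapse, and Chamley [9] and Murto and Välimäki [10] allowed richer signals. These three papers characterize symmetric equilibria. Peck and Yang [11] found, in a changing environment, that waiting produces more underinvestment and less overinvestment. Hann-Caruthers, Pan and Tamuz [12] studied waiting on networks with bounded signals.

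This paper makes three contributions. Each applies to every Nash equilibrium, including mixed, asymmetric and history-dependent ones.

The first is a counterpart of the Smith–Sørensen dichotomy for non-myopic players (Theorem 1). When $N\to\infty$ and $N(1-\delta)\to0$, payoffs converge to the first-best if and only if *good* news is unbounded. The strength of bad news does not matter, whereas in the one-shot model it does.

The second is an exact asymptotic formula for the probability that nobody ever buys a good product (Theorem 2). Suppose, for example, that in the good state the private likelihood ratio exceeds $m$ with probability asymptotic to $g_0m^{-\alpha}$. If $N\to\infty$ and $N(1-\delta)\to0$, then in every equilibrium

$$
\mathbb P(\text{nobody ever buys}\mid\text{good product})\sim\left(\frac{1}{g_0N}\min\Big\{\log\frac1{N(1-\delta)},\ \frac{\log N}{\alpha}\Big\}\right)^{1/\alpha}. \tag{1}
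$$

Up to a saturation point, more patience makes this failure more likely.

The third concerns welfare (Theorems 3 and 4). If both tails are polynomial with exponent $\alpha$ and players are very patient, then (1) is also the asymptotic welfare loss. The option to wait then helps if $\alpha<1$, where one-shot learning is already efficient in the sense of [5]. It hurts by an unbounded factor if $\alpha>1$.

The proofs do not construct equilibria. They rest on the observation that a patient player's decision to go first matters mainly when nobody else would. She therefore reasons like a pivotal juror under the unanimity rule [13], [14]. A one-sided unboundedness condition is known in that static setting [15], and goes back to Milgrom's work on auctions [16]. To show that all equilibria of the dynamic game behave alike, we use a quantitative form of the monotonicity argument of Lasry and Lions [17].

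Section II states the model. Sections III and IV analyze play before the first purchase, Section V presents the main theorems, and Section VI concludes. The longer proofs are in the Appendices.

### A. Notation

We write $\mathbb P_\pm,\mathbb E_\pm$ for probability and expectation given $V=\pm1$. The positive constants $c,C$ depend only on the signal distribution and may change from line to line. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants.

## II. Problem Formulation

There are $N\ge2$ players and a product whose value $V$ is uniform on $\{-1,1\}$. Given $V$, the private signals are i.i.d. Their laws in the two states are distinct and mutually absolutely continuous. Let $L^i\in(0,\infty)$ be the likelihood ratio of player $i$'s signal in favor of $V=1$, and put

$$G(m)=\mathbb P_+(L^i\ge m).$$

We often drop the superscript $i$. Good news is *unbounded* if $G(m)>0$ for all $m$. Bad news is *bounded* if $L\ge l$ almost surely for some $l>0$.

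At each turn $t=0,1,\dots$, a player $n_t$ is called uniformly at random, independently of everything else. A player who has not yet bought is *active*. A called active player either buys or waits. Calls and actions are public. If player $i$ buys at turn $\tau_i$, her payoff is $\delta^{\tau_i}V$, where $0<\delta<1$. It is zero if $\tau_i=\infty$. The turn of the first purchase is $S=\min_i\tau_i$. With binary symmetric signals, this is the game of [7].

A *plan* specifies a player's action at every public history. Her *type* consists of her signal and an independent randomization variable, and a strategy assigns a plan to each type. For any set $A$ of types, $\mathbb P_+(A)=\mathbb E_-[L\mathbf 1_A]$.

*Equilibrium* means Nash equilibrium, so the results cover all perfect Bayesian equilibria. Equilibria exist by Balder's theorem [19]. That theorem applies to Bayesian games with finitely many players, compact metric action spaces, bounded measurable payoffs continuous in actions, and a joint signal law absolutely continuous with respect to the product of its marginals. Here the plans form a compact metric space, and $\delta<1$ gives continuity.

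The expected discount incurred by waiting for one's next call is $\beta=\delta/(N-(N-1)\delta)$. We measure patience by

$$K=\frac1{1-\beta}=1+\frac{\delta}{N(1-\delta)},\qquad\text{and write }\ \eta=1-\beta=\frac1K .$$

Thus $K\to\infty$ if and only if $N(1-\delta)\to0$.

**Definition 1.** A player who knew $V$ would earn $\beta/(2\delta)$. The *loss* of player $i$ is the fraction of this first-best payoff that she forgoes:

$$\ell_i=1-\frac{\mathbb E_+\delta^{\tau_i+1}-\mathbb E_-\delta^{\tau_i+1}}{\beta}.$$

The average loss is $\bar\ell=\frac1N\sum_i\ell_i$.

## III. Characterization of Play before the First Purchase

Fix an equilibrium. Almost every type uses a plan that is optimal at every history she reaches with positive probability. We discard the remaining null set of types.

### A. Threshold Structure

At a public history of positive probability, let $A^j$ be the set of types of player $j$ that agree with her past actions. Given $V$, the probability of the history is the probability of its calls times $\prod_j\mathbb P_V(A^j)$. Hence types remain conditionally independent. The public odds of $V=1$ and the posterior odds of player $i$ are

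$$\Pi=\prod_j\frac{\mathbb P_+(A^j)}{\mathbb P_-(A^j)},\qquad \Lambda=L^i\,\Pi\,\frac{\mathbb P_-(A^i)}{\mathbb P_+(A^i)}.$$

The following threshold property is standard; see, e.g., [9], [12].

**Lemma 1.** A called active player waits if $\Lambda<1$ and buys if $\Lambda>K$. If one of her types buys, so does every still active type with a larger $L$.

*Proof.* Up to a positive factor, buying yields $\Lambda-1$. A plan that waits now yields $\Lambda a_+-a_-$, where $a_\pm\in[0,\beta]$ do not depend on her type. So buying is optimal if and only if $\Lambda(1-a_+)\ge1-a_-$ for all such plans. If $\Lambda<1$, this fails for the plan of never buying. It holds strictly if $\Lambda>K$. If it holds at $\Lambda$, it holds strictly at all larger odds. ∎

Consequently, for an active player, $A^i$ is a *lower set*: no type in it has a larger $L$ than a type outside it. In particular $\mathbb P_+(A^i)\le\mathbb P_-(A^i)$, so $\Lambda\ge L^i\Pi$.

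**Definition 2.** Let $\omega=(n_t)_{t\ge0}$. Let $s_i\le\infty$ be the turn at which player $i$ would buy if nobody had bought before. It depends on her type and on $\omega$, and we say that she *volunteers* at $s_i$. For $t\ge-1$ put

$$u^i_t=\mathbb P_+(s_i>t\mid\omega),\quad w^i_t=\mathbb P_-(s_i>t\mid\omega),\quad U_t=\prod_iu^i_t,\quad W_t=\prod_iw^i_t .$$

The products $U^{-i}_t,W^{-i}_t$ omit the $i$-th factor. The *mass* of a collection of types is its $\mathbb P_+$-probability, summed over the players. We write $\Delta_t=u^{n_t}_{t-1}-u^{n_t}_t$ for the mass that volunteers at $t$.

These quantities depend only on $n_0,\dots,n_t$. Since $S=\min_is_i$, the nonincreasing processes $U_t$ and $W_t$ are the probabilities of no purchase through turn $t$ in the two states, given $\omega$. Also, $\log(U_t/U_{t'})$ is at least the mass that volunteers during $(t,t']$.

**Lemma 2.** A type of player $i$ that volunteers at $t$ satisfies

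$$LU^{-i}_t\ge W^{-i}_t. \tag{2}$$

There is $c_0>0$, depending only on the signal distribution, such that $u^i_t\ge c_0$ and $W_t\ge c_0$ for all $i,t,\omega$.

*Proof.* Let $p_0=\mathbb P_+(L<1)>0$. Suppose inductively that all volunteers before $t$ have $L\ge1$. Then $p_0\le u^j_{t-1}\le w^j_{t-1}$ for all $j$. The history with no purchase has positive probability, and there the odds of $i=n_t$ are $LU^{-i}_t/W^{-i}_t\le L$. Lemma 1 gives (2) and $L\ge1$ for volunteers at $t$, which completes the induction.

The volunteers of player $j$ form an upper subset of $\{L\ge1\}$. Hence $1-u^j_t\ge\kappa(1-w^j_t)$, where $\kappa=\mathbb E_-[L\mid L\ge1]>1$. Bernoulli's inequality gives $u^j_t\le(w^j_t)^\kappa$, so $U_t\le W_t^\kappa$.

Integrating (2) over the volunteers at $t$ under $\mathbb P_-$ gives $U_{t-1}-U_t\ge W_{t-1}-W_t$. So $W_t-U_t$ is nondecreasing. If $W_t$ ever falls below $1/2$, it lies in $[p_0/2,1/2)$ at the first such turn. From then on, $W_t\ge W_t-U_t\ge\frac{p_0}{2}(1-2^{1-\kappa})$. Take this last number as $c_0$. ∎

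### B. Two Deviations

It is convenient to replace discounting by a random deadline. Let $\Gamma$ be independent of the game, with $\mathbb P(\Gamma\ge k)=\delta^k$ for $k\ge0$. For $t\ge-1$, let $\mathbb E_t$ denote expectation over $\Gamma$ and the calls after $t$. Inside $\mathbb E_t$ we write $T=t+\Gamma$.

**Lemma 3.** Fix a type of player $i$. If $s_i=t$, then

$$L\big(\eta U^{-i}_t+\beta\,\mathbb E_tU^{-i}_T\big)\ge\eta W^{-i}_t+\beta\,\mathbb E_tW^{-i}_T. \tag{3}$$

If $s_i>t$, then

$$L\,\mathbb E_t\big[\mathbf 1_{\{s_i>T\}}U^{-i}_T\big]\le\eta LU^{-i}_t+\beta W^{-i}_t-\mathbb E_t\big[\mathbf 1_{\{s_i\le T\}}W^{-i}_T\big]. \tag{4}$$

Almost surely, $s_i=\infty$ implies $LU^{-i}_\infty\le1$.

*Proof.* Scale continuation payoffs so that a purchase at turn $t$ is worth $LU^{-i}_t-W^{-i}_t$.

A volunteer could instead *follow*, that is, wait until someone else buys and then buy at her next call. This is worth

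$$\beta L\big(U^{-i}_t-\mathbb E_tU^{-i}_T\big)-\beta\big(W^{-i}_t-\mathbb E_tW^{-i}_T\big),$$

which gives (3).

If $s_i>t$, she could buy at her next call whatever happens. This is worth $\beta(LU^{-i}_t-W^{-i}_t)$. Under her own plan $\tau_i\ge S$, and $\tau_i=s_i$ if nobody else volunteers earlier. So her own plan is worth at most

$$L\Big(U^{-i}_t-\mathbb E_t\big[\mathbf 1_{\{s_i>T\}}U^{-i}_T\big]\Big)-\mathbb E_t\big[\mathbf 1_{\{s_i\le T\}}W^{-i}_T\big],$$

which gives (4).

On $\{s_i=\infty\}$, (4) yields $L\,\mathbb E_t[\mathbf 1_{\{s_i=\infty\}}U^{-i}_\infty]\le\eta LU^{-i}_t+\beta$ for every $t$. Martingale convergence gives $LU^{-i}_\infty\le\eta LU^{-i}_\infty+\beta$, which is the last claim. ∎

Neither deviation depends on how the others play after the first purchase. This is what allows us to treat all equilibria at once.

## IV. Equilibrium Analysis

We first show that Lemma 3 rules out both long delays and poorly informed volunteers. Define

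$$\varepsilon=\varepsilon_N=\inf_{m\ge1}\Big(\frac1m+e^{-NG(m)/2}\Big)\in(0,1].$$

If good news is unbounded, then $\varepsilon_N\to0$.

**Lemma 4.** For every $t\ge-1$ and every $\omega$,

$$\mathbb E_tU_T\le C(\eta U_t+\varepsilon),\qquad 1-W_\infty\le C\big(\eta+\varepsilon\log(e/\varepsilon)\big). \tag{5}$$

Every volunteer has $L\ge c/(\eta+\varepsilon)$.

*Proof.* See Appendix A. ∎

With the constants of Lemma 4, put

$$\zeta=C\big(\eta+\varepsilon\log(e/\varepsilon)\big)+G\big(c/(\eta+\varepsilon)\big).$$

Then, for all $i$ and $t$,

$$W_t\ge1-\zeta,\qquad u^i_t\ge1-\zeta. \tag{6}$$

So when $\zeta$ is small, silence is almost certain in the bad state and no single player has much influence.

Suppose that after turn $t$ exactly the remaining types with $L\ge m$ volunteer, and let $\mu(m)$ be their mass. Then $U$ falls to about $U_te^{-\mu(m)}$. The marginal type conditions on being pivotal, so she is indifferent when $mU_te^{-\mu(m)}=1$. The next lemma shows that the solution of this equation describes every equilibrium.

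**Lemma 5.** Fix $t\ge-1$ and $n_0,\dots,n_t$. Define

$$\mu(m)=\sum_i\mathbb P_+(L^i\ge m,\ s_i>t\mid\omega),\qquad m_*=\max\{m>0:\mu(m)\ge\log(mU_t)\}.$$

Let $\lambda=\log(m_*U_t)\ge0$ and $\chi=(1+\lambda)(\zeta+\eta e^\lambda)$. If $\chi\le1/4$, then

$$\mathbb E_t|m_*U_T-1|+\mathbb E_t|m_*U_\infty-1|\le C\sqrt\chi .$$

*Proof.* See Appendix B. ∎

## V. Wrong Herds and Welfare

All limits below are taken along an arbitrary sequence of games with $N\to\infty$, $\delta=\delta_N$ and a fixed signal distribution. An arbitrary equilibrium is chosen in each game.

### A. The case of general signals

**Theorem 1.** For every $N$, $\delta$, equilibrium and player $i$,

$$\ell_i+\mathbb P_+(S=\infty)+\mathbb P_-(S<\infty)\le C\Big(\frac1K+\varepsilon_N\log\frac e{\varepsilon_N}\Big).$$

In particular, all three terms vanish if good news is unbounded and $N(1-\delta)\to0$.

If good news is bounded, then $\ell_i\ge c$ and $\mathbb P_+(S=\infty)\ge c$ for every $N$, $\delta$, equilibrium and player $i$.

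*Proof.* A player can follow from the start. This gives

$$\ell_i\le\mathbb E_{-1}\big[U^{-i}_T+1-W^{-i}_T\big]\le\mathbb E_{-1}\big[U_T/c_0+1-W_\infty\big].$$

Also $\mathbb P_+(S=\infty)\le\mathbb E_{-1}U_T$ and $\mathbb P_-(S<\infty)=\mathbb E[1-W_\infty]$. Now apply (5).

Suppose $L\le\bar L$. By Lemma 2, every turn with $\Delta_t>0$ has $U^{-n_t}_t\ge c_0/\bar L$, and hence $U_t\ge c_0^2/\bar L$. So $U_\infty\ge c_0^2/\bar L$. If $T_i$ is the first call of player $i$, then $\mathbb E\delta^{T_i+1}=\beta$ and $\delta^{\tau_i+1}\le\delta^{T_i+1}\mathbf 1_{\{S<\infty\}}$. Therefore

$$\beta\ell_i\ge\mathbb E\big[\delta^{T_i+1}U_\infty\big], \tag{7}$$

which gives $\ell_i\ge c_0^2/\bar L$. ∎

With bounded signals, myopic herding can remain an equilibrium for every $\delta$ [7]. With unbounded good news and $N(1-\delta)\to0$, it cannot: with probability tending to one, not even one player buys a bad product.

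### B. The case of unbounded good news

Define

$$M(N,\delta)=\max\{m\ge1:NG(m)\ge\log\min(m,K)\},$$

$$M_N=\max\{m\ge1:NG(m)\ge\log m\}.$$

The maxima exist because $G$ is left-continuous and tends to zero. We have $M(N,\delta)\ge M_N$, with equality if $K>M_N$. If good news is unbounded, then $M_N\to\infty$.

We call the players *very patient* if $K/(M_N\log M_N)\to\infty$. We call the tail *regular* if

$$\limsup_{m\to\infty}\frac{G(ym)}{G(m)}<1\quad\text{for every }y>1 .$$

Gaussian signals and polynomial tails are regular.

**Theorem 2.** Let good news be unbounded, and assume one of the following:

1. $\mathbb E_+\log L<\infty$ and the players are very patient;
2. the tail is regular and $N(1-\delta)\to0$.

Then

$$\mathbb P_+(S=\infty)\sim\frac1{M(N,\delta)},\qquad \min_i\ell_i\ge\frac{1-o(1)}{M(N,\delta)} .$$

*Proof.* See Appendix C. ∎

The minimum in the definition of $M=M(N,\delta)$ has a simple source. Types with odds above $K$ refuse to wait. As a result, the silence of a vanishing fraction of the population already lowers $U$ to about $K/M$. Only the remaining factor $K$ is left to pivotal reasoning.

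If $G(m)\sim g_0m^{-\alpha}$, then $g_0NM^{-\alpha}\sim\log\min(M,K)$ and $\log M\sim\alpha^{-1}\log N$. This gives (1). For instance, if $\delta=1-N^{-1-a}$ with $a>0$, then

$$\mathbb P_+(S=\infty)\sim\Big(\frac{\min(a,1/\alpha)\log N}{g_0N}\Big)^{1/\alpha}.$$

### C. The case of two polynomial tails

Assume now that, for some $\alpha,g_0>0$ and as $m\to\infty$,

$$G(m)\sim g_0m^{-\alpha},\qquad\mathbb P_-(L\le1/m)\asymp m^{-\alpha}. \tag{8}$$

An example is a signal with law $\mathrm{Beta}(\alpha+1,\alpha)$ in the good state and $\mathrm{Beta}(\alpha,\alpha+1)$ in the bad state. Under (8), players are very patient whenever $1-\delta\le N^{-a}$ for some fixed $a>1+1/\alpha$.

**Theorem 3.** If (8) holds and the players are very patient, then

$$\bar\ell\sim\frac1{M_N}\sim\Big(\frac{\log N}{\alpha g_0N}\Big)^{1/\alpha}.$$

*Proof.* See Appendix D. ∎

In this regime, delays and purchases of a bad product are negligible. To first order, the whole loss comes from the event that nobody starts buying a good product.

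### D. Comparison with one-shot learning

Consider the game with the same signals, calls and discount factor, in which each player must decide irrevocably at her first call. She buys if and only if her odds are at least one, as in [3]. Let $\bar\ell^{\,0}$ be the average loss in this game.

**Theorem 4.** Let $N(1-\delta)\to0$.

1. If good news is unbounded and bad news is bounded, then $\bar\ell\to0$, while $\bar\ell^{\,0}\ge c$.
2. If (8) holds with $\alpha<1$ and the players are very patient, then $\bar\ell/\bar\ell^{\,0}\to0$.
3. If (8) holds with $\alpha>1$, then for all large $N$,

$$\bar\ell/\bar\ell^{\,0}\ge c\,\big(\log\min(K,N)\big)^{1/\alpha}\longrightarrow\infty .$$

*Proof.* See Appendix E. ∎

## VI. Conclusions

In a large population with $N(1-\delta)\to0$, whether players learn depends only on the strongest good news. For unbounded good news with a regular tail, one equation determines the asymptotic probability that a good product is never adopted, whichever equilibrium is played. Given unbounded good news, the option to wait removes the wrong buying herds that bounded bad news causes in the one-shot model. With two polynomial tails of exponent above one, however, it multiplies the welfare loss by an unbounded factor.

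We obtained the exact loss only for very patient players under (8). In the other cases of Theorem 2 we have the bounds of Theorems 1 and 2, which need not match. Exact asymptotics when $N(1-\delta)$ does not vanish, and the case of unequal priors, are left open.

## Appendix A: Proof of Lemma 4

Fix $m\ge1$ with $g=G(m)>0$. Let $z\in[0,1]$ be the mass of types with $L\ge m$ and $s_i>T$, divided by $Ng$. Then $U_T\le e^{-Ng(1-z)}$. Considering $z\ge1/2$ and $z<1/2$ separately gives

$$U_T\le2zU_T+e^{-Ng/2}.$$

By (4) and Lemma 2, every type with $L\ge m$ satisfies $\mathbb E_t[\mathbf 1_{\{s_i>T\}}U_T]\le\eta U_t/c_0+1/m$. (This is trivial if $s_i\le t$.) Averaging over these types gives the same bound on $\mathbb E_t[zU_T]$. Hence

$$\mathbb E_tU_T\le2\eta U_t/c_0+2/m+e^{-NG(m)/2}.$$

This also holds when $G(m)=0$. Minimizing over $m$ proves the first bound in (5).

For a volunteer at $t$, (3) and Lemma 2 give $L(\eta U_t+\mathbb E_tU_T)\ge c_0^2$. Since also $\mathbb E_tU_T\le U_t$, we obtain

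$$1/L\le C\big(\eta U_t+\min(U_t,\varepsilon)\big).$$

This proves the last claim of the lemma.

Finally, $W_{t-1}-W_t$ is at most the $\mathbb P_-$-probability of the types volunteering at $t$, which is the integral of $1/L$ over their mass. Let $y_t=\sum_{t'\le t}\Delta_{t'}$, so that $U_t\le e^{-y_t}$. Then

$$
\begin{aligned}
1-W_\infty&\le C\sum_t\Delta_t\big(\eta e^{-y_t}+\min(e^{-y_t},\varepsilon)\big)\\
&\le C\int_0^\infty\big(\eta e^{-y}+\min(e^{-y},\varepsilon)\big)\,dy=C\big(\eta+\varepsilon\log(e/\varepsilon)\big).\qquad∎
\end{aligned}
$$

## Appendix B: Proof of Lemma 5

We have $\mu(m_*)\ge\lambda\ge\mu(m_*+)$. So there is a function $f$ with values in $[0,1]$, equal to $1$ above $m_*$ and to $0$ below it, such that

$$\sum_i\mathbb E_+\big[f(L^i)\mathbf 1_{\{s_i>t\}}\mid\omega\big]=\lambda .$$

Put $Y=m_*U_T$. Integrating over types with $\omega$ and $T$ held fixed, define

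$$a=\sum_i\mathbb E_+\big[f(L^i)\mathbf 1_{\{s_i>T\}}\big],\qquad b=\sum_i\mathbb E_+\big[(1-f(L^i))\mathbf 1_{\{t<s_i\le T\}}\big],$$

$$r=\sum_i\mathbb E_+\big[(1-m_*/L^i)^+\mathbf 1_{\{s_i>T\}}\big].$$

Thus $a$ is the mass of high types that have failed to volunteer, and $b$ is the mass of low types that have volunteered.

*Step 1: Accounting.* The mass volunteering during $(t,T]$ is $y=\lambda-a+b$. If a type with $L\le m_*$ volunteers at $t'$, then (2) and (6) give $m_*U_{t'}\ge(1-\zeta)^2\ge1/2$. Applying this at the last such turn in $(t,T]$, if there is one, gives $b\le\log(U_t/U_{t'})\le\lambda+1$. Hence $y\le2\lambda+1$.

By (6), $y\le\log(U_t/U_T)\le y/(1-\zeta)$. Therefore

$$a-b=\log Y+d,\qquad\text{where }0\le d\le2\zeta y\le4\chi. \tag{9}$$

*Step 2: High types.* Take a type with $L\ge m_*$ and $s_i>t$. Multiplying (4) by $m_*/L$ and using (6) gives

$$\mathbb E_t\big[\mathbf 1_{\{s_i>T\}}Y\big]\le2\eta e^\lambda+\frac{m_*}L\Big(1-(1-\zeta)\,\mathbb E_t\mathbf 1_{\{s_i\le T\}}\Big).$$

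It follows that $\mathbb E_t[\mathbf 1_{\{s_i>T\}}(Y-m_*/L)]\le2\eta e^\lambda+\zeta$. Integrating against $f\,d\mathbb P_+$ and summing over players yields

$$\mathbb E_t[a(Y-1)+r]\le\lambda(2\eta e^\lambda+\zeta)\le2\chi. \tag{10}$$

*Step 3: Low types.* Take a type with $L\le m_*$ that volunteers at $t'>t$. By (3) and (6),

$$\eta e^\lambda+\mathbb E_{t'}[m_*U_T]\ge(1-\zeta)^2\ge1-2\zeta .$$

Conditionally on $t+\Gamma\ge t'$, the deadline $t+\Gamma$ has the law of $t'+\Gamma$. Summing over $t'$ therefore gives

$$\mathbb E_t\big[\mathbf 1_{\{t<s_i\le T\}}(1-Y)\big]\le(2\zeta+\eta e^\lambda)\,\mathbb E_t\mathbf 1_{\{t<s_i\le T\}}.$$

Integrating against $(1-f)\,d\mathbb P_+$, summing over players and using $b\le\lambda+1$ yields

$$\mathbb E_t[b(1-Y)]\le2\chi. \tag{11}$$

*Step 4: Monotonicity.* Add (10) and (11), substitute (9), and use $d(Y-1)\ge-d$. This gives

$$\mathbb E_t\big[(Y-1)\log Y+r\big]\le8\chi .$$

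Here $r\ge0$ and $(Y-1)\log Y\ge\frac12\min(|Y-1|,|Y-1|^2)$. So $\mathbb E_t|Y-1|\le C\sqrt\chi$ and $\mathbb E_tr\le8\chi$.

*Step 5: After the deadline.* Let $\sigma=\sqrt\chi$ and $h=(1-\sigma)(1-\zeta)^2$. By (2) and (6), at a turn $t'$ with $m_*U_{t'}<h$, every volunteer has $L>m_*/(1-\sigma)$. The mass of such types with $s_i>T$ is at most $r/\sigma$. By (6), each unit of mass lowers $\log U$ by at most $2$. Hence

$$Y\ge m_*U_\infty\ge\min(Y,h)\,e^{-2r/\sigma}.$$

Consequently $|m_*U_\infty-1|\le|Y-1|+\sigma+2\zeta+2r/\sigma$, whose expectation is at most $C\sqrt\chi$. ∎

## Appendix C: Proof of Theorem 2

Write $M=M(N,\delta)$. We show that

$$\mathbb E|MU_\infty-1|\to0. \tag{12}$$

Both conclusions follow from this, because $\mathbb P_+(S=\infty)=\mathbb EU_\infty$, inequality (7) holds for all signal distributions, and $\beta\to1$.

**Case 1.** Here $M=M_N$ for large $N$. Apply Lemma 5 at $t=-1$, where $\mu=NG$, $m_*=M$ and $\lambda=\log M$. Since $NG(M)\ge\log M$, we have $\varepsilon\le2M^{-1/2}$. The assumption $\mathbb E_+\log L<\infty$ implies $G(m)\log m\to0$. Together with $\eta=o(1/M)$, these facts give $\zeta\log M\to0$. Also $\eta M\log M\to0$. So $\chi\to0$, which proves (12). We record for later use that Lemma 5 also gives

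$$\mathbb E_{-1}U_T\sim1/M_N. \tag{13}$$

**Case 2.** Put $k=\min(K,M)$, so that $k\to\infty$ and $NG(M)\ge\log k$. Regularity gives $\vartheta<1$ such that

$$G(2^jm)\le C\vartheta^jG(m)\qquad(m\ge1,\ j\ge0). \tag{14}$$

In particular, $G$ decays at least polynomially. Since $\eta\le1/k$ and $\varepsilon\le2k^{-1/2}$, we have $\zeta\le Ck^{-c}$. All estimates below are uniform in $\omega$.

*Step 1: Few players are called before $U$ reaches $k/M$.* Let $t_1$ be the first $t\ge-1$ with $U_t\le k/M$. If $k=M$, then $t_1=-1$. Suppose instead that $k=K<M$.

Consider a turn $t\le t_1$ at which a player is called for the first time. Choose $j\ge0$ with

$$2^jK/M<U_{t-1}\le2^{j+1}K/M .$$

Her odds are at least $LU_{t-1}$. By Lemma 1, all her types with $L\ge2^{-j}M$ volunteer, so $U_t\le U_{t-1}e^{-G(2^{-j}M)}$. Each $j$ therefore accounts for at most $2/G(2^{-j}M)$ first calls. Moreover $2^{-j}M>1$. By (14), the number of players called through $t_1$ is at most

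$$C/G(M)\le CN/\log k=o(N).$$

Every player is eventually called, so $t_1<\infty$ almost surely for large $N$.

*Step 2: A slightly later starting point.* Let $t_2$ be the first turn with $U_t\le k/(M\log^2k)$. If $t_2=\infty$, then $U_\infty>1/M$, and by Lemma 3 all types with $L\ge M$ volunteer. Among the players not called through $t_1$, these types have mass at least $\frac12\log k$. This gives $U_\infty\le\sqrt k/M$, which contradicts $t_2=\infty$ for large $k$. So $t_2<\infty$ almost surely.

By (6), one turn lowers $U$ by a factor of at most $2$. Hence

$$\frac{k}{2\log^2k}\le MU_{t_2}\le\frac k{\log^2k}. \tag{15}$$

The mass volunteering during $(t_1,t_2]$ is thus at most $\log(2\log^2k)$. The function $\mu$ of Lemma 5 at turn $t_2$ therefore satisfies

$$(1-o(1))NG(m)-o(\log k)\le\mu(m)\le NG(m).$$

*Step 3: Locating $m_*$.* Fix $y>1$. By regularity and the definition of $M$, there is $c_y>0$ such that for large $N$,

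$$NG(M/y)\ge(1+c_y)\log k,\qquad NG(y^2M)\le(1-c_y)NG(yM)\le(1-c_y)\log(yk).$$

By (15), $\log(MU_{t_2})\sim\log k$. It follows that $M/y\le m_*\le y^2M$ for large $N$. Since $y$ was arbitrary, $m_*/M\to1$.

Now $e^\lambda=m_*U_{t_2}\le2k/\log^2k$, so

$$\chi\le(1+\log k)\big(Ck^{-c}+2/\log^2k\big)\to0 .$$

Apply Lemma 5 to each finite sequence of calls that ends at $t_2$, and average. This proves (12). ∎

## Appendix D: Proof of Theorem 3

The lower bound is in Theorem 2. For the upper bound, write $M=M_N$ and $x=\mathbb P_-(S<\infty)$. By (8), $g_0N\sim M^\alpha\log M$. Taking $m$ to be a small multiple of $M$ in the definition of $\varepsilon$ gives $\varepsilon\le C/M$. Since $\eta=o(1/M)$, Lemma 4 gives

$$x\le\frac{C\log M}M,\qquad\sum_t\Delta_t\le NG(cM)\le C\log M. \tag{16}$$

In this appendix $T=\Gamma-1$. By Definition 1,

$$\ell_i\le\mathbb P_+(S>T)+\mathbb P_+(S\le T<\tau_i)+\mathbb P_-(\tau_i<\infty)/\beta .$$

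The first term is $(1+o(1))/M$ by (13). It remains to show that the other two terms, summed over $i$, are $o(N/M)$. Note that $N/M\asymp M^{\alpha-1}\log M$.

*Step 1: The information in one turn.* Let $\Pi_t$ be the public odds after turn $t$. They form a martingale under $\mathbb P_-$. Let $p_t$ and $q_t$ be the probabilities of a purchase at $t$ in the good and bad states, given the earlier history and $n_t$. Dropping subscripts and writing $\Pi=\Pi_{t-1}$, we claim that

$$1-q\ge c\min(1,\Pi^{-\alpha}),\qquad p-q\ge cq(1-q). \tag{17}$$

This is trivial if the called player is inactive. Otherwise let $A$ be her lower set of remaining types, and let $h=\min(1,\operatorname{ess\,sup}_AL)$. By (8), $\mathbb P_-(A)\asymp h^\alpha$. Also by (8), at most half of the $\mathbb P_-$-probability of $A$ lies below a small constant multiple of $h$. So $\rho=\mathbb E_-[L\mid A]$ lies in $[ch,h]$.

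Her odds are $\Pi L'$, where $L'=L/\rho$. Since $\{L<h\}\subset A$,

$$\mathbb P_-(L'<z\mid A)\ge cz^\alpha\qquad(0<z\le1).$$

The first part of (17) now follows from Lemma 1.

Let $F(s)$ be the integral over $[0,s]$ of the quantile function of $L'$ under $\mathbb P_-(\cdot\mid A)$. The function $s-F(s)$ is concave and vanishes at $0$ and $1$. By the last display with $z=1/2$, it is at least $s_0/2$ at some constant $s_0\in(0,1)$. Hence $s-F(s)\ge cs(1-s)$. The waiting types form a lower set, so $1-p=F(1-q)$. This gives the second part of (17).

That second part implies $p(1-q)\ge(1+c)q(1-p)$. With $B=\sqrt{pq}+\sqrt{(1-p)(1-q)}$, we get

$$2(1-B)\ge1-B^2=\Big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\Big)^2\ge cp(1-q).$$

Fix $\nu=\min(\alpha/6,1/2)$. By convexity in the exponent,

$$p^\nu q^{1-\nu}+(1-p)^\nu(1-q)^{1-\nu}\le1-2\nu(1-B),$$

and the same holds with $p$ and $q$ exchanged. Thus, conditionally on the earlier history and $n_t$,

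$$\mathbb E_-\Pi_t^\nu\le\Pi^\nu\big(1-cp(1-q)\big),\qquad\mathbb E_+\Pi_t^{-\nu}\le\Pi^{-\nu}\big(1-cp(1-q)\big). \tag{18}$$

*Step 2: The bad state.* Fix $R\ge1$ and define the nonnegative concave function

$$\phi(\pi)=\int_0^{2RM}\min(\pi,z)\,z^{\alpha-2}\,dz .$$

Then $\phi(\Pi_t)$ is a $\mathbb P_-$-supermartingale. Its expected decrease at a turn is the expectation of

$$\int_{z\text{ between }\Pi\text{ and }\Pi_t}|\Pi_t-z|\,z^{\alpha-2}\,\mathbf 1_{\{z\le2RM\}}\,dz. \tag{19}$$

We claim that this decrease is at least $cq$ whenever $\Pi\le RM$. Assume $q>0$. By Lemma 1, a purchase leads to odds $\Pi p/q\ge1$.

- If $q\le1/2$, then by (17) a purchase leads to odds at least $\pi'=\max(1,(1+c)\Pi)$, where we take $c\le1$. Integrating only over $[\pi'/(1+c),\pi']$ bounds (19) below by a constant multiple of $(\pi')^\alpha$, and $\pi'\ge1$. This outcome has probability $q$.
- If $q>1/2$, then $\Pi>1/2$, and by (17) waiting multiplies the odds by at most $1-c$. The expected decrease is therefore at least $c(1-q)\Pi^\alpha$, which is bounded below by (17).

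This proves the claim. So the expected number of purchases after $S$ that are made at public odds at most $RM$ is at most $C\,\mathbb E_-[\phi(\Pi_S);S<\infty]$. Now

$$\mathbb E_-[\min(\Pi_S,z);S<\infty]\le\min(1,xz)\le(xz)^{1/(1+\alpha)},$$

and $\alpha-1+1/(1+\alpha)>0$. Integrating in $z$ and using (16), we find that for fixed $R$ this expected number is

$$O\big(M^{\alpha-1}(\log M)^{1/(1+\alpha)}\big)=o(N/M).$$

The first purchase contributes $x=o(N/M)$. The odds ever exceed $RM$ with probability at most $1/(RM)$, so all other purchases contribute at most $N/(RM)$. Since $R$ was arbitrary, $\sum_i\mathbb P_-(\tau_i<\infty)=o(N/M)$.

*Step 3: The good state.* An active player with odds $\Lambda$ after turn $t$ can secure $\beta(\Lambda-1)$ by buying at her next call. Her own plan yields at most $\Lambda$ times the good-state probability of buying by the deadline. Hence

$$\mathbb P_+(\tau_i>T\mid\text{history through }t,\ \text{type},\ T\ge t)\le\eta+1/\Lambda. \tag{20}$$

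Averaging over her type gives the same bound with $\Pi_t$ in place of $\Lambda$.

Let $\sigma$ be the first $t\ge S$ with $\Pi_t\notin(1/M,M^2)$. A change of measure and (20) give, respectively,

$$\mathbb P_+(\sigma<\infty,\ \Pi_\sigma\le1/M)\le x/M,\qquad\mathbb P_+(\sigma\le T<\tau_i,\ \Pi_\sigma\ge M^2)\le\eta+M^{-2}.$$

Both are $o(1/M)$. It remains to treat the event $D=\{S\le T<\sigma\}$.

Put $m=\log^2M$ and $g=G(m)$. If player $i$ is active after turn $T$, the types excluded by her waits have $\mathbb P_+$-probability at most $\sum_{t\le T:\,n_t=i}p_t$. Therefore

$$g\le\mathbb P_+(L^i\ge m\mid\text{history through }T)+\sum_{t\le T:\,n_t=i}p_t .$$

Multiplying by the indicator of $D\cap\{\tau_i>T\}$, taking expectations and summing over $i$ gives

$$g\sum_i\mathbb P_+(D,\tau_i>T)\le\sum_i\mathbb P_+(L^i\ge m,\ S\le T<\tau_i)+\mathbb E_+\Big[\mathbf 1_D\sum_{t\le T}p_t\mathbf 1_{\{\tau_{n_t}>T\}}\Big]. \tag{21}$$

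For the first sum on the right, apply (20) at $S$ and change measure. Each summand is at most

$$\eta g+\mathbb P_-\Big(L^i\ge m,\ \min_{j\ne i}s_j<\infty\Big)\le g(\eta+x/m),$$

because the two events are independent and $\mathbb P_-(L\ge m)\le g/m$.

In the last term of (21), the turn $t=S$ contributes nothing. Turns $t<S$ have $p_t\le\Delta_t/c_0$. By (16) and (20) at $S$, together they contribute at most $C(\eta+x)\log M$.

For a turn $S<t\le\sigma$, apply (20) just after the called player waits. Given the earlier history and $n_t$, the contribution of this turn is at most

$$p_t\Big(\eta(1-p_t)+\frac{1-q_t}{\Pi_{t-1}}\Big)\le p_t(1-q_t)\Big(\eta+\frac1{\Pi_{t-1}}\Big).$$

So these turns contribute at most $\eta\,\mathbb E_+H+\mathbb E_-H$, where $H=\sum_{S<t\le\sigma}p_t(1-q_t)$. On these turns $1/M<\Pi_{t-1}<M^2$. Summing the decrements in (18) therefore gives $\mathbb E_+H\le CM^{3\nu}$ and $\mathbb E_-H\le CxM^{3\nu}$.

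Since $3\nu\le\alpha/2$ and $1/g\le C(\log M)^{2\alpha}$, (21) becomes

$$\sum_i\mathbb P_+(D,\tau_i>T)\le N\Big(\eta+\frac{x}{\log^2M}\Big)+C(\eta+x)M^{\alpha/2}(\log M)^{2\alpha}=o(N/M).\qquad∎$$

## Appendix E: Proof of Theorem 4

In the one-shot game, let $a_n$ be the probability that the $n$-th mover declines a good product, and let $b_n$ be the probability that she buys a bad one. The sequence $e_n=a_n+b_n$ does not depend on $N$, $\delta$ or $\omega$. It is positive, and it is nonincreasing because a mover can copy her predecessor. If the $n$-th mover is first called at turn $t_n$, then

$$\bar\ell^{\,0}=\sum_{n=1}^N\frac{\mathbb E\,\delta^{t_n+1}}{N\beta}\,e_n .$$

The weights sum to one, each is at most $1/(N\beta)$, and the first is at least $1/N$.

*Part 1.* Theorem 1 gives $\bar\ell\to0$. Let $L\ge l>0$. If the public odds never exceed $1/l$, then $1-a_n\le b_n/l$, so $e_n\ge l$. Otherwise they exceed $1/l$ after some finite history, which has positive probability in the bad state. After that history everybody buys. In both cases $\inf_ne_n>0$.

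*Part 2.* We have $\bar\ell^{\,0}\ge e_1/N$, while Theorem 3 gives $\bar\ell=o(1/N)$.

*Part 3.* We use the improvement argument of [18]. If $a_n\ge b_n$, mover $n+1$ can copy her predecessor, except that she buys whenever $L\ge2/a_n$. This lowers the total error by at least

$$a_nG(2/a_n)-\mathbb P_-(L\ge2/a_n)\ge\tfrac12a_nG(2/a_n)\ge ce_n^{1+\alpha}.$$

If $b_n>a_n$, she can copy except that she declines whenever $L\le b_n/2$. This lowers the error by at least $\frac12b_n\mathbb P_-(L\le b_n/2)\ge ce_n^{1+\alpha}$.

Hence $e_{n+1}\le e_n-ce_n^{1+\alpha}$, so $e_{n+1}^{-\alpha}\ge e_n^{-\alpha}+c$ and $e_n\le Cn^{-1/\alpha}$. Since $\alpha>1$ and $\beta\to1$, this gives $\bar\ell^{\,0}\le CN^{-1/\alpha}$. Theorem 2 and (1) give $\bar\ell\ge c\,(N^{-1}\log\min(K,N))^{1/\alpha}$ for large $N$, which proves the claim. ∎
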